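# High-Gain PID Saddle-Point Flows on Analytic Problems: Convergence Without Constraint Qualifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** PID feedback on the Lagrange multipliers turns an equality-constrained problem into a saddle-point flow. For nonlinear constraints, the known convergence guarantees for this flow rest on a constraint qualification. We remove that requirement at high gain for all problems with real-analytic, or more generally $C^2$ subanalytic, data. No convexity is assumed, and the feasible set may be singular.

Let three arbitrary positive gains be multiplied by $e^{\rho t}$, with $\rho$ in an explicit nonempty interval that depends only on the gains. We prove that every bounded primal trajectory either accumulates at an infeasible critical point of the constraint violation, or has finite length and converges to a single feasible point. This point satisfies a sequential first-order necessary condition, which is the KKT condition under a local error bound. The interval is sharp: for every $\rho>0$ outside its closure, the conclusion fails on an analytic problem in two variables. A forward Euler scheme with explicit vanishing steps inherits the result.

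We also identify the limit of infinite derivative gain. For a feasible start and an objective bounded below, trajectories converge along subsequences to projected gradient curves on the strata of the feasible set.

## 1 Introduction

We consider the problem

$$
\min_{x\in\mathbb R^n} f(x)\qquad\text{s.t.}\qquad h(x)=0, \tag{1}
$$

where $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^m$ are $C^2$ and subanalytic. This includes all polynomial and real-analytic data. The Jacobian $J$ of $h$ need not have full rank anywhere. Rank loss is built into many models, including redundant equations, rank and complementarity constraints, and bilevel problems with non-isolated lower-level solutions.

Centorrino, Hoteit, Balta and Lygeros [1] drive the multiplier of (1) with a PID controller and obtain the *PID saddle-point flow* (PID-SPF). They show that the derivative gain induces the metric $I+k_dJ^\top J$, and they associate the limit $k_d\to\infty$ with a projected flow. Their convergence theorem covers strongly convex objectives with full-rank affine constraints. They leave open the nonlinear, nonconvex case and the role of the induced geometry.

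We address both questions without any rank condition. The difficulty is that a minimizer may then have no Lagrange multiplier. The closed loop may have no equilibrium, and its control input may be unbounded even when the primal state converges.

*Literature review:* The view of multipliers as control inputs is developed in [3], and PI control is related to augmented Lagrangian methods in [5]. The sequel [2] to [1] derives the projected gradient flow as the limit $k_d\to\infty$. It also proves local exponential convergence for nonlinear constraints under regularity assumptions. Feedback linearization drives the KKT residual to zero when $JJ^\top$ is uniformly positive definite [4], and that paper lists relaxing this assumption as an open direction. Safe gradient flows [6] use the Mangasarian–Fromovitz condition. Projected flows on irregular sets are studied in [7], where the projection is given rather than generated by feedback.

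For semialgebraic programs, convergence to a single point is known for sequential quadratic programming [8] and Lagrangian methods [9], again under qualification conditions. Without such conditions, augmented Lagrangian theory describes accumulation points [10]. Flows with a growing penalty are well understood for convex problems [11]. We know of no earlier theorem giving convergence of a multiplier flow to a single stationary point for general nonconvex analytic data without a constraint qualification.

*Contributions:* Our main result, Theorem 4.2, concerns the gains $e^{\rho t}(k_p,k_i,k_d)$, where $k_p,k_i,k_d>0$ and

$$
\rho_-:=\sqrt{\frac{k_i}{k_d}}\;<\;\rho\;<\;\rho_+:=\frac{k_p+\sqrt{k_p^2+4k_ik_d}}{k_d}. \tag{2}
$$

This interval always contains $2\sqrt{k_i/k_d}$ and involves no problem data. Every bounded primal trajectory either accumulates at an infeasible critical point of $\|h\|^2$, or converges with finite length to a feasible point that is stationary in the sense of Definition 3.1. Theorem 5.1 shows that neither bound in (2) can be improved. Theorem 4.1 identifies the subsequential limits of PID-SPF as $k_d\to\infty$ on singular feasible sets, for feasible starts and objectives bounded below.

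The proofs replace the constraint qualification by two inequalities that hold for all subanalytic data. The first controls the pairing $\lambda^\top h$ for arbitrarily large multipliers. The second is a gradient inequality that is uniform in the derivative gain.

## 2 Mathematical Preliminaries

Norms are Euclidean, and $J^\dagger$ is the pseudoinverse of $J$. For a submanifold $S$, we write $T_zS$ for its tangent space and $\nabla_S$ for the gradient in the induced metric. The letters $c,C$ denote positive constants that may change from line to line.

**Subanalytic sets.** We call a set or map *definable* if it is globally subanalytic. This class is closed under first-order definitions, differentiation and rational powers. It contains the restrictions of $f$ and $h$ to any closed ball [13]. We use four standard facts.

**(F1) Curve selection** [13]. If $z$ is in the closure of a definable set $\mathcal D$, there is an analytic arc with $z(0)=z$ and $z(\tau)\in\mathcal D$ for all small $\tau>0$.

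**(F2) Łojasiewicz inequality** [13]. Let $\phi,\psi\ge0$ be definable on $\mathcal D$, with $\phi$ bounded. If $\psi(z_k)\to0$ always implies $\phi(z_k)\to0$, then $\phi\le C\psi^a$ for some $a\in(0,1]$. This form follows from the Puiseux expansion of $r\mapsto\sup\{\phi:\psi\le r\}$.

**(F3) Gradient inequality** [14, 15]. Let $g$ be a definable $C^1$ function on a bounded definable submanifold $S$. Then $g$ has finitely many critical values. For each $\bar g\in\mathbb R$ there are $C,\varepsilon>0$ and $\theta\in(0,1)$ such that $|g-\bar g|^\theta\le C\|\nabla_Sg\|$ wherever $|g-\bar g|\le\varepsilon$.

**(F4) Thom stratification** [16]. Let $g$ be a continuous definable real function on a compact definable set $X$, and fix finitely many definable subsets of $X$. Then $X$ has a finite partition into definable $C^2$ submanifolds, called strata, with these properties:

- Each given subset is a union of strata.
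- On each stratum, $g$ is $C^2$ and has constant rank.
- If $z_k\in S'$ converges to $z\in S$ and $\ker d(g|_{S'})(z_k)$ converges to a subspace $T$, then $T\supseteq\ker d(g|_S)(z)$.

## 3 Problem Formulation

Let $Z=h^{-1}(0)$. We use the plant and controller of [1], adding a common gain factor $\kappa(t)=e^{\rho t}$ and a disturbance $w$:

$$
\dot x=-\nabla f-J^\top\lambda+w,\qquad
\lambda=\xi+\kappa\,(k_ph+k_d\dot h),\qquad
\dot\xi=\kappa k_ih. \tag{3}
$$

Here $\dot h=J\dot x$. Eliminating $\lambda$ gives

$$
(I+\kappa k_dJ^\top J)\dot x=-\nabla f-J^\top(\xi+\kappa k_ph)+w,\qquad \dot\xi=\kappa k_ih. \tag{4}
$$

The matrix on the left is invertible whatever the rank of $J$. For $\rho=0$ and $w=0$, this is PID-SPF. Solutions are locally Lipschitz and satisfy the equations almost everywhere.

Since multipliers need not exist, we use a sequential notion of stationarity. It is a slightly stronger form of the complementary approximate KKT condition of [10].

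**Definition 3.1 (Asymptotically stationary point).** For $x\in Z$, let $\mathcal N(x)$ be the set of limits of $J(x_k)^\top\lambda_k$ over sequences with

$$
x_k\to x,\qquad \|\lambda_k\|\,\|h(x_k)\|\to0 .
$$

The point $x$ is *asymptotically stationary* if $-\nabla f(x)\in\mathcal N(x)$. We write $\Pi(x)$ for the orthogonal projector onto $\mathcal N(x)^\perp$.

We say that the *error bound* holds at $x\in Z$ if $\operatorname{dist}(x',Z)\le C\|h(x')\|$ for all $x'$ near $x$. This is weaker than full row rank of $J(x)$. The next lemma is proved in the Appendix.

**Lemma 3.1 (Meaning of asymptotic stationarity).**

1. Every local minimizer of (1) is asymptotically stationary.
2. If the error bound holds at $x$, then $J$ has constant rank on $Z$ near $x$, and $\mathcal N(x)=\operatorname{range}J(x)^\top$. Asymptotic stationarity at $x$ is then the KKT condition.
3. The set $Z$ has a locally finite partition into bounded definable $C^2$ submanifolds $S$ such that $\mathcal N(x)\perp T_xS$ for $x\in S$. On a relatively open dense subset, $Z$ is a manifold and $\mathcal N(x)$ is its normal space.
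4. In any bounded set, $f$ takes finitely many values at asymptotically stationary points.

No constant gains work for all problems. For $\rho=0$, $w=0$, $h(x)=x$ and $f(x)=x^4/4-(k_p+1)x^2/2$, system (4) is the van der Pol equation

$$
(1+k_d)\ddot x+(3x^2-1)\dot x+k_ix=0,
$$

which has a limit cycle. This leads to the following question.

> *When the gains tend to infinity, does PID feedback solve (1) even if the constraints are singular?*

## 4 High-Gain PID Feedback Without Constraint Qualifications

Along solutions of (3), the objective satisfies

$$
\dot f=-\|\dot x\|^2-\lambda^\top\dot h+w^\top\dot x. \tag{5}
$$

In the language of [17], the plant has counterclockwise input-output dynamics. Identity (5) controls the pairing $\lambda^\top\dot h$. The next lemma controls the pairing $\lambda^\top h$. Its proof adapts the classical arc argument for the Bochnak–Łojasiewicz inequality to vector-valued maps.

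**Lemma 4.1 (Multiplier inequality).** For each closed ball $K$ there are $C>0$ and $a\in(0,1]$ such that, for all $x\in K$ and $\lambda\in\mathbb R^m$,

$$
|\lambda^\top h(x)|\le C\|h(x)\|^a\Big(\|J(x)^\top\lambda\|+\|\lambda\|\,\|h(x)\|\Big). \tag{6}
$$

*Proof.* By homogeneity it suffices to consider $\|\lambda\|=1$ and $h(x)\neq0$. On this set define

$$
\phi=\frac{|\lambda^\top h|}{\|J^\top\lambda\|+\|h\|}\le1.
$$

By (F2), it is enough to show that $\phi\to0$ as $h\to0$.

Suppose not. Compactness and (F1) give $\varepsilon>0$ and an analytic arc $(x(\tau),\lambda(\tau))$ with $h(x(0))=0$ and $\phi\ge\varepsilon$ for small $\tau>0$. The curve $h(x(\tau))$ has a Puiseux expansion $\tau^qv+o(\tau^q)$, with $q>0$ and $v\ne0$, which can be differentiated termwise.

The bound $\phi\ge\varepsilon$ implies $|\lambda(0)^\top v|\ge\varepsilon\|v\|$. Moreover,

$$
(J^\top\lambda)^\top x'(\tau)=\lambda^\top\frac{d}{d\tau}h(x(\tau))=q\tau^{q-1}\big(\lambda(0)^\top v+o(1)\big).
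$$

Since $x'$ is bounded, $\|J^\top\lambda\|\ge c\tau^{q-1}$. Hence $\phi=O(\tau)$, a contradiction. ∎

### 4.1 The Infinite-Gain Limit

We first keep the gains constant in time. The limit $k_d\to\infty$ cannot be read off from the vector field. For example, take $h(x)=(x_1,x_1x_2)$ and fix $k_p,k_i$. Then $J$ is invertible off the feasible line, so the primal vector field tends to zero at every infeasible point. The next theorem shows that trajectories starting on the line nevertheless converge to the gradient flow along it.

**Theorem 4.1 (Projected gradient flow on singular sets).** Let $f$ be bounded below, and fix $x(0)\in Z$, $\xi(0)\in\mathbb R^m$ and $T>0$. Consider (4) with $\rho=0$ and $w=0$, along a sequence of nonnegative gains such that $k_d\to\infty$ and the ratios $k_p/k_d$, $k_i/k_d$ are bounded. Then:

1. The solutions exist on $[0,T]$, and $\max_{[0,T]}\|h(x(t))\|=O(k_d^{-1/2-\delta})$ for some $\delta>0$.
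2. Every subsequence has a further subsequence along which $x\to\bar x$ uniformly and $\dot x\to\dot{\bar x}$ in $L^2(0,T)$. The limit lies in $Z$, and for almost every $t$,
$$
\dot{\bar x}=-\Pi(\bar x)\nabla f(\bar x)=-\nabla_Sf(\bar x), \tag{7}
$$
where $S$ is the stratum of Lemma 3.1 containing $\bar x(t)$.
3. If the error bound holds at every point of $Z$, the whole sequence converges to the unique solution in $Z$ of $\dot x=-(I-J^\dagger J)\nabla f$ starting at $x(0)$.

*Proof.* Set $s=k_d^{-1/2}$, $\alpha=k_p/k_d$ and $\beta=k_i/k_d$. Introduce the scaled variables

$$
Y=h/s,\qquad \zeta=s\xi,\qquad u=s\lambda. \tag{8}
$$

Then $\dot Y=u-\zeta-\alpha Y$ and $\dot\zeta=\beta Y$, and (5) becomes

$$
\|\dot x\|^2+\|u\|^2=-\dot f+u^\top(\zeta+\alpha Y). \tag{9}
$$

We begin with item 1. The quantity $R=\|Y\|^2+\|\zeta\|^2$ satisfies

$$
\dot R\le2u^\top Y+CR,\qquad R(0)=s^2\|\xi(0)\|^2. \tag{10}
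$$

Combining (9), (10) and Young's inequality gives

$$
\tfrac{d}{dt}(f+R)\le-\|\dot x\|^2-\tfrac12\|u\|^2+CR.
$$

Since $f$ is bounded below, Grönwall's inequality bounds $R$ on $[0,T]$ and bounds $\dot x$ in $L^2(0,T)$, uniformly along the sequence. The solutions therefore exist on $[0,T]$, and $x$ stays in a fixed ball.

Applying the Cauchy–Schwarz inequality to (9) gives

$$
\|\dot x\|^2+\|u\|^2\le\|\nabla f\|^2+\|\zeta+\alpha Y\|^2\le C.
$$

Thus $J^\top\lambda=-\dot x-\nabla f$ and $\|\lambda\|\|h\|=\|u\|\|Y\|$ are bounded, and $\|h\|\le Cs$. Lemma 4.1 now gives $|u^\top Y|=|\lambda^\top h|\le Cs^a$. Returning to (10), we obtain $R\le Cs^a$ on $[0,T]$. Hence $\|h\|\le Cs^{1+a/2}$.

For item 2, the curves $x$ are uniformly Lipschitz. Along a subsequence, $x\to\bar x$ uniformly and $\dot x\to\dot{\bar x}$ weakly in $L^2$, with $\bar x(t)\in Z$. For each $t$ we have $\|\lambda\|\|h\|\to0$, so every cluster point of the bounded sequence $J^\top\lambda$ lies in $\mathcal N(\bar x(t))$. Therefore

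$$
\Pi(\bar x(t))\,\dot x(t)\to-\Pi(\bar x(t))\nabla f(\bar x(t)).
$$

The map $\Pi$ is locally definable, hence Borel. Bounded convergence gives $\Pi(\bar x)\dot{\bar x}=-\Pi(\bar x)\nabla f(\bar x)$ almost everywhere.

For each stratum $S$, the set $\{t:\bar x(t)\in S\}$ has at most countably many isolated points. At its other points, $\dot{\bar x}(t)$ is tangent to $S$ whenever it exists. Since $T_xS\subseteq\operatorname{range}\Pi(x)$, both equalities in (7) follow.

Integrating (9) and using (7),

$$
\limsup\int_0^T\|\dot x\|^2\le f(x(0))-f(\bar x(T))=\int_0^T\|\dot{\bar x}\|^2 .
$$

The weak convergence of the velocities is therefore strong.

For item 3, Lemma 3.1 gives $\Pi=I-J^\dagger J$ and shows that the rank of $J$ is locally constant on $Z$. Thus $\Pi\nabla f$ is locally Lipschitz on $Z$, and (7) has only one solution in $Z$ with the given initial value. ∎

The variables (8) have a geometric meaning. The metric $I+k_dJ^\top J$ is the Euclidean metric of the graph $\{(x,Y):h(x)=sY\}$. Letting $s\to0$ is MacPherson's graph construction of the deformation to the normal cone [18]. Lemma 4.1 says that, on bounded parts of the graph, the radial vector $(0,Y)$ becomes tangent in this limit. The objective is constant in that direction, so it cannot push the limiting trajectory away from $Y=0$.

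### 4.2 Convergence Analysis with Growing Gains

We now let the gains grow along a single trajectory.

**Theorem 4.2 (Convergence without constraint qualifications).** Let $f$ and $h$ be $C^2$ and subanalytic. Let $k_p,k_i,k_d>0$, let $\rho$ satisfy (2), and let $w$ be measurable and exponentially decaying, possibly zero. Consider any maximal solution of (4) whose primal state $x$ is bounded. It exists for all $t\ge0$, and exactly one of the following holds.

**(a)** The primal trajectory has finite length and converges to an asymptotically stationary point $\bar x\in Z$. Its speed is bounded, and for some $\varsigma>0$,

$$
\|h(x(t))\|=o(e^{-\rho t/2}),\qquad \|x(t)-\bar x\|=O(t^{-\varsigma}).
$$

**(b)** The violation $\|h(x(t))\|$ has a positive limit, and $x$ has an accumulation point at which $J^\top h=0$.

In case (a), if the error bound holds at $\bar x$, then $\bar x$ is a KKT point of (1).

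*Proof.* Let $K$ be a closed ball containing the primal trajectory. Since $h$ is bounded on $K$, the state $\xi$ cannot blow up in finite time, so the solution is global.

Set $\gamma=\rho/2$, $s=e^{-\gamma t}$ and $\eta=s^2\xi$. System (4) becomes

$$
(s^2I+k_dJ^\top J)\dot x=-s^2(\nabla f-w)-J^\top(\eta+k_ph),\qquad \dot\eta=k_ih-\rho\eta. \tag{11}
$$

Taking the inner product with $\dot x$ and using the Cauchy–Schwarz inequality gives

$$
s^2\|\dot x\|^2+k_d\|\dot h\|^2\le s^2\|\nabla f-w\|^2+\frac{\|\eta+k_ph\|^2}{k_d}. \tag{12}
$$

**Step 1: The violation converges.** This step uses $\rho>\rho_-$. From (3) and (11),

$$
s^2\lambda=k_d\dot h+\Big(k_p+\frac{k_i}{\rho}\Big)h-\frac{\dot\eta}{\rho},\qquad \ddot\eta=k_i\dot h-\rho\dot\eta. \tag{13}
$$

Define

$$
Q_0=\frac12\Big(k_p+\frac{k_i}{\rho}\Big)\|h\|^2+\frac{\|\dot\eta\|^2}{2\rho k_i}.
$$

By (13),

$$
s^2\lambda^\top\dot h-\dot Q_0=k_d\|\dot h\|^2-\frac2\rho\,\dot h^\top\dot\eta+\frac1{k_i}\|\dot\eta\|^2 .
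$$

This quadratic form is positive definite because $\rho^2k_d>k_i$. By (5), the nonnegative function $U=s^2(f-\min_Kf)+Q_0$ therefore satisfies

$$
\dot U\le-\tfrac12s^2\|\dot x\|^2-c\big(\|\dot h\|^2+\|\dot\eta\|^2\big)+\tfrac12\|w\|^2. \tag{14}
$$

Hence $U$ converges, and $s\dot x$, $\dot h$ and $\dot\eta$ belong to $L^2(0,\infty)$. By (13), $\ddot\eta\in L^2$ as well, so $\dot\eta\to0$. It follows that $\|h\|$ converges.

Multiplying the first identity in (13) by $J^\top$ gives

$$
\Big(k_p+\frac{k_i}{\rho}\Big)J^\top h=-s^2(\dot x+\nabla f-w)-J^\top\Big(k_d\dot h-\frac{\dot\eta}{\rho}\Big)\in L^2 .
$$

If the limit of $\|h\|$ is positive, this proves (b). From now on assume $h\to0$.

**Step 2: A storage function for the scaled controller.** This step uses $\rho<\rho_+$, which is equivalent to

$$
b:=k_i+\gamma k_p-\gamma^2k_d>0 .
$$

Define $Y,\zeta,u$ by (8), with the present time-varying $s$. Then

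$$
u=k_d\dot Y+(k_p-\gamma k_d)Y+\zeta,\qquad \dot\zeta=k_iY-\gamma\zeta. \tag{15}
$$

Put $\mu=b/(\gamma k_d)>0$ and $r=\ddot\zeta+\gamma\mu\zeta$. Eliminating $Y$ from (15) yields

$$
k_iu=k_dr+k_p\dot\zeta,\qquad k_i(\dot Y+\mu Y)=r+(\gamma+\mu)\dot\zeta .
$$

For $\epsilon>0$ define $Q_1$ by

$$
k_i^2Q_1=\frac{k_p+k_d(\gamma+\mu)}2\Big(\|\dot\zeta\|^2+\gamma\mu\|\zeta\|^2\Big)+\epsilon\,\zeta^\top\dot\zeta .
$$

Direct differentiation gives

$$
k_i^2\big[u^\top(\dot Y+\mu Y)-\dot Q_1\big]
=k_d\|r\|^2+\big(k_p(\gamma+\mu)-\epsilon\big)\|\dot\zeta\|^2-\epsilon\,\zeta^\top r+\epsilon\gamma\mu\|\zeta\|^2 .
$$

Fix $\epsilon$ small enough that both quadratic forms are positive definite. The changes of variables $(\dot\zeta,\zeta)\leftrightarrow(Y,\zeta)$ and $(r,\dot\zeta,\zeta)\leftrightarrow(u,Y,\zeta)$ are linear and invertible. Thus $0\le Q_1\le C(\|Y\|^2+\|\zeta\|^2)$ and

$$
\dot Q_1\le u^\top(\dot Y+\mu Y)-c\big(\|u\|^2+\|Y\|^2+\|\zeta\|^2\big). \tag{16}
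$$

**Step 3: Dissipation of the closed loop.** Let

$$
W=f+Q_1,\qquad D^2=\|\dot x\|^2+\|u\|^2+\|Y\|^2+\|\zeta\|^2 .
$$

We have $\lambda^\top\dot h=u^\top(\dot Y-\gamma Y)$ and $u^\top Y=\lambda^\top h$. Adding (5) and (16) gives

$$
\dot W\le-cD^2+(\gamma+\mu)\lambda^\top h+\tfrac12\|w\|^2 .
$$

Now $\|J^\top\lambda\|\le C+\|\dot x\|$ and $\|\lambda\|\|h\|\le D^2$. Also, $\|h\|^a=s^a\|Y\|^a\le s^a(1+D^2)$. Lemma 4.1 therefore yields

$$
|\lambda^\top h|\le C\|h\|^a(1+D^2)\le C\big(\|h\|^a+s^a\big)D^2+Cs^a .
$$

The coefficient of $D^2$ tends to zero. Hence there is $\delta>0$ such that, for all large $t$,

$$
\dot W\le-cD^2+Ce^{-\delta t}. \tag{17}
$$

Since $W$ is bounded below, it converges to some $\bar f$, and $D\in L^2$. By (15), $\dot Y$ and $\dot\zeta$ are also in $L^2$. Therefore $Y\to0$, $\zeta\to0$ and $f(x(t))\to\bar f$. In particular, $h=o(s)$ and $\eta=o(s)$, so (12) shows that $\dot x$ is bounded.

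**Step 4: Finite length.** We follow Łojasiewicz's argument, in the perturbed form of [19]. For large $t$ we have $\|h\|\le s$, so Lemma A.2 applies. Since $\nabla f+J^\top\lambda=w-\dot x$, it gives $\theta\in(1/2,1)$ such that, after decreasing $\delta$ if necessary,

$$
|f-\bar f|^\theta\le C\big(D+e^{-\delta t}\big).
$$

Let $E=W-\bar f+C_1e^{-\delta t}$ and $\tilde D=D+e^{-\delta t/2}$. For $C_1$ large, (17) gives $\dot E\le-c\tilde D^2$ for all large $t$. Since $E\to0$, it follows that $E>0$ for these $t$. Using $2\theta>1$ and $Y,\zeta\to0$, we also have

$$
E^\theta\le|f-\bar f|^\theta+Q_1^\theta+Ce^{-\theta\delta t}\le C\tilde D .
$$

Consequently $-\frac d{dt}E^{1-\theta}\ge c\tilde D$, and so

$$
\int_t^\infty\|\dot x\|\le CE(t)^{1-\theta}.
$$

The primal trajectory thus has finite length and a limit $\bar x\in Z$. Moreover, $\dot E\le-cE^{2\theta}$, which gives the stated rate with $\varsigma=(1-\theta)/(2\theta-1)$.

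Finally, choose $t_k\to\infty$ with $D(t_k)\to0$. Along this sequence, $J^\top\lambda\to-\nabla f(\bar x)$ and $\|\lambda\|\|h\|=\|u\|\|Y\|\to0$. Hence $\bar x$ is asymptotically stationary. The last claim follows from Lemma 3.1. ∎

Alternative (b) is the usual obstruction for a local method, since finding a feasible point can itself be a global optimization problem. The next corollary gives conditions that ensure boundedness and exclude (b).

**Corollary 4.1 (Coercive constraints).** Assume the setting of Theorem 4.2 with $w=0$. Suppose $f$ is bounded below and $\|h(x)\|\to\infty$ as $\|x\|\to\infty$. Then every primal trajectory is bounded. There is also $r_0>0$ with the following property: for each initial state with $\|h(x(0))\|\le r_0$, alternative (a) holds once all three gains are multiplied by a sufficiently large constant $N$.

*Proof.* Use $\inf f$ in place of $\min_Kf$ in the definition of $U$. By (14), $U$ is nonincreasing on the maximal interval of existence. Thus $h$, and hence $x$, is bounded.

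Multiplying the gains by $N$ leaves (2) unchanged. The inequality $U(t)\le U(0)$ then gives

$$
\|h(x(t))\|^2\le2\|h(x(0))\|^2+O(1/N),
$$

uniformly in $t$. Apply Lemma 4.1 with $\lambda=h$ on a ball containing $\{\|h\|\le1\}$. For small $r_0$, it shows that $J^\top h\ne0$ whenever $0<\|h\|\le2r_0$. This excludes (b) for large $N$. ∎

The disturbance in Theorem 4.2 also absorbs discretization errors.

**Corollary 4.2 (Forward Euler scheme).** Assume the setting of Theorem 4.2 with $w=0$. Fix $\tau>0$, and let $(x_j,\xi_j)$ be the forward Euler iterates of (4) on the grid

$$
t_0=0,\qquad t_{j+1}=t_j+\tau e^{-3\rho t_j}.
$$

Suppose $(x_j)$ is bounded. Then either it has an infeasible accumulation point with $J^\top h=0$, or $\sum_j\|x_{j+1}-x_j\|<\infty$ and its limit is asymptotically stationary.

*Proof.* The grid is unbounded, since otherwise its steps would be bounded below. Write $\kappa_j=\kappa(t_j)$, and let $v_j$ be the primal Euler velocity. Boundedness of $x_j$ gives $\|\xi_j\|\le C\kappa_j$. Since

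$$
\|(I+\kappa k_dJ^\top J)^{-1}J^\top\|\le\frac1{2\sqrt{\kappa k_d}},
$$

we obtain $\|v_j\|\le C\kappa_j^{1/2}$.

Let $x$ and $\hat\xi$ be the piecewise linear interpolants. On $[t_j,t_{j+1}]$ we have $\|x-x_j\|\le C\kappa^{-5/2}$ and $|\kappa-\kappa_j|\le C\kappa^{-2}$. Hence the defect $g=\dot{\hat\xi}-\kappa k_ih(x)$ is $O(\kappa^{-3/2})$.

Set $\xi(t)=\hat\xi(t)+\int_t^\infty g$. Then $\dot\xi=\kappa k_ih(x)$ exactly, and $\|\xi-\xi_j\|\le C\kappa^{-3/2}$ on $[t_j,t_{j+1}]$.

In the primal equation of (4), the matrix and the right-hand side each differ from their Euler values by $O(\kappa^{-3/2})$. Thus $(x,\xi)$ solves (4) with a disturbance $w=O(\kappa^{-1})$, and Theorem 4.2 applies. The curve $x$ and the sequence $(x_j)$ have the same length and the same accumulation points. ∎

**Remark 4.1 (Comparison with [4] and [12]).** Where $J$ has full row rank, the primal field in (11) converges as $s\to0$ to

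$$
-(I-J^\dagger J)\nabla f-\frac1{k_d}J^\dagger(\eta+k_ph).
$$

This is a feedback-linearizing law of the type studied in [3, 4]. The growing derivative gain can thus be read as a vanishing regularization of that law, which remains defined at singular points.

Finite length for motion on a definable moving set is proved in [12] for the sweeping process. That process has no objective or controller, both of which act here on the moving graph $h(x)=sY$.

## 5 Examples

### 5.1 Sharpness of the Growth Interval

The two bounds in (2) prevent different failures. Slow growth permits a persistent oscillation. Fast growth can freeze the state before it reaches a stationary point.

**Theorem 5.1 (Sharpness).** Let $k_p,k_i,k_d>0$ and $w=0$, and let $\rho>0$ lie outside $[\rho_-,\rho_+]$. There is an analytic problem with $n=2$ that satisfies the error bound and has no infeasible critical point of $\|h\|^2$. It has a bounded primal trajectory with the following behavior.

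1. If $\rho<\rho_-$, the trajectory approaches an infeasible, nonconstant periodic orbit.
2. If $\rho>\rho_+$, the trajectory converges to a feasible point that is not asymptotically stationary.

*Proof.* In both examples $\nabla f$ is bounded. By (11), (12) and Grönwall's inequality, a solution defined for large $t$ then extends backward to $t=0$. It suffices to construct the solutions for large $t$.

For item 1, identify $\mathbb R^2$ with $\mathbb C$ and set

$$
\omega=\sqrt{k_i/k_d-\rho^2},\qquad \vartheta=\frac{k_p+\rho k_d}{k_p+k_i/\rho}\in(0,1).
$$

Take $f=0$ and

$$
h(x)=\big(x,\ \sqrt\vartheta\,\sin|x|^2\big)\in\mathbb C\times\mathbb R.
$$

Then $Z=\{0\}$ and $\|h\|\ge|x|$. Also, $J^\top h=(1+\vartheta\sin(2|x|^2))x$ vanishes only at the origin.

Since $J^\top J\succeq I$, system (11) is smooth in $s$ at $s=0$. Writing $h_3$ for the real component of $h$, consider

$$
x=\sqrt{3\pi/4}\;e^{\mathrm i\omega t},\qquad
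\eta=\Big(\frac{k_ix}{\rho+\mathrm i\omega},\ \frac{k_ih_3}{\rho}\Big).
$$

This pair satisfies the second equation of (11). Because $k_i/(\rho+\mathrm i\omega)=k_d(\rho-\mathrm i\omega)$, it also satisfies

$$
J^\top(k_d\dot h+k_ph+\eta)=\big[(k_p+\rho k_d)-\vartheta(k_p+k_i/\rho)\big]x=0 .
$$

It is therefore a periodic solution of (11) with $s=0$.

System (11) is invariant under simultaneous rotation of $x$ and the complex component of $\eta$. In the frame rotating with speed $\omega$, this solution is an equilibrium, and the terms containing $s$ decay exponentially. Lemma A.3 gives a solution of the full system that approaches it.

For item 2, take $f=\sin x_2$ and $h=(x_1,x_1x_2)$. Here $\operatorname{dist}(x,Z)=|x_1|\le\|h\|$, and $\|h\|^2=x_1^2(1+x_2^2)$ has no infeasible critical point. The origin is not a KKT point, so by Lemma 3.1 it is not asymptotically stationary.

The polynomial

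$$
\chi(\nu)=(k_p-\nu k_d)(\rho-\nu)+k_i
$$

is positive at $0$. It is negative at $\rho/2$ because $\rho>\rho_+$. Choose a root $\nu\in(0,\rho/2)$, and set $H=e^{\nu t}h$ and $G=e^{\nu t}\eta$. Near $H=(1,0)$ we have $x=(e^{-\nu t}H_1,H_2/H_1)$, and (11) is equivalent to

$$
\begin{aligned}
k_d\dot H+(k_p-\nu k_d)H+G&=-e^{-(\rho-2\nu)t}
\begin{bmatrix}e^{-\nu t}&-x_2/H_1\\0&1/H_1\end{bmatrix}(\dot x+\nabla f),\\
\dot G&=k_iH-(\rho-\nu)G .
\end{aligned}
$$

The velocity $\dot x$ is affine in $\dot H$, with coefficients smooth in $(H,e^{-\nu t})$. For large $t$ we can therefore solve for $\dot H$. The result is an exponentially small smooth perturbation of a linear system.

Since $\chi(\nu)=0$, this linear system has the equilibrium $H=(1,0)$, $G=-(k_p-\nu k_d)H$. Lemma A.3 gives a solution converging to it, and along that solution $x(t)\to(0,0)$. ∎

### 5.2 Bilevel Optimization

Consider minimizing $F(x,y)$ subject to $y\in\arg\min g(x,\cdot)$, with $F$ and $g$ analytic. The application in [1] uses the constraint $h=\nabla_yg$ and a strongly convex lower level. Suppose only that

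$$
\operatorname{dist}\big(y,\arg\min g(x,\cdot)\big)\le C\|\nabla_yg(x,y)\|\qquad\text{for all }(x,y).
$$

The lower level may then be nonconvex with a continuum of minimizers, and $J$ may be rank deficient on the whole feasible set. The equation $h=0$ still describes that set exactly, and the error bound holds. By Theorem 4.2, every bounded primal trajectory whose lower-level residual tends to zero converges to a single KKT point of this exact reformulation.

## 6 Discussion and Conclusion

For subanalytic data, high-gain PID feedback does not need a constraint qualification. From feasible starts, and for objectives bounded below, the limit of infinite derivative gain is a projected gradient flow on the strata of the feasible set. When the gains grow at a rate in (2), every bounded primal trajectory that approaches feasibility converges to one asymptotically stationary point. The same gains work for every problem in the class.

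Several questions remain open:

- We have not treated the two endpoints of (2).
- Asymptotic stationarity is a first-order condition. At a singular point it can hold even when a feasible descent direction exists.
- Corollary 4.2 is a convergence result with conservative steps. Useful complexity bounds will need an adaptive discretization.
- It would be valuable to design a law that raises the gains only when the problem requires it.

## A Appendix

For a closed ball $K$, define the compact definable set

$$
X_K=\{(x,Y,s):x\in K,\ \|Y\|\le1,\ 0\le s\le1,\ h(x)=sY\}.
$$

We stratify it by (F4), applied to the function $s$, so that $\{s=0\}$ is a union of strata.

**Lemma A.1 (Approximation of tangent vectors).** Let $z_k=(x_k,Y_k,s_k)\in X_K$ converge to a point $z$ in a stratum $S\subseteq\{s=0\}$, and let $(p,q,0)\in T_zS$. Along a subsequence there are $(p_k,q_k)\to(p,q)$ with $J(x_k)p_k=s_kq_k$.

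*Proof.* Pass to a subsequence that lies in one stratum $S'$ and along which the spaces $T_{z_k}S'\cap\ker ds$ converge. By (F4), their limit contains $T_zS$. We can therefore choose $(p_k,q_k,0)\in T_{z_k}S'$ converging to $(p,q,0)$. Differentiating $h(x)-sY=0$ along these vectors gives the claim. ∎

*Proof of Lemma 3.1.* For item 1, let $\bar x$ minimize $f$ on the intersection of $Z$ with a small closed ball around $\bar x$. Let $x_k$ minimize

$$
f(x)+\|x-\bar x\|^2+\tfrac k2\|h(x)\|^2
$$

on that ball. Comparison with $\bar x$ shows that $x_k\to\bar x$ and

$$
k\|h(x_k)\|^2\le2\big(f(\bar x)-f(x_k)\big)\to0.
$$

For large $k$, the point $x_k$ is interior. Its first-order condition, with $\lambda_k=kh(x_k)$, proves the claim.

For item 2, let $C_0$ be the error bound constant. Take $p\in Z$ near $x$ and $v\perp\ker J(p)$. There are points $p_\tau\in Z$ with

$$
\|p+\tau v-p_\tau\|\le C_0\tau\|J(p)v\|+o(\tau).
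$$

Any cluster point $v'$ of $(p_\tau-p)/\tau$ lies in $\ker J(p)$. Hence $\|v\|\le\|v-v'\|\le C_0\|J(p)v\|$. All nonzero singular values of $J(p)$ are thus at least $1/C_0$. By continuity, the rank is constant on $Z$ near $x$.

Now take sequences $x_k,\lambda_k$ defining an element of $\mathcal N(x)$, and let $p_k$ be a nearest point of $Z$ to $x_k$. Then

$$
\|(J(x_k)-J(p_k))^\top\lambda_k\|\le C\|h(x_k)\|\|\lambda_k\|\to0 .
$$

By the singular value bound, $J(p_k)^\top\lambda_k=J(p_k)^\top\tilde\lambda_k$ for a bounded sequence $\tilde\lambda_k$. Passing to a subsequence gives $\mathcal N(x)\subseteq\operatorname{range}J(x)^\top$. Constant sequences give the reverse inclusion.

For item 3, let $Z_j=Z\cap\{j-1\le\|x\|<j\}$ for $j\ge1$. Let $K$ be the closed ball of radius $j$ about the origin, and stratify $X_K$ so that $Z_j\times\{0\}\times\{0\}$ is also a union of strata. Doing this for every $j$ gives a locally finite partition of $Z$.

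Let $x$ lie in a stratum $S$ of this partition, and let $v=\lim J(x_k)^\top\lambda_k\in\mathcal N(x)$. Set

$$
\varepsilon_k=(1+\|\lambda_k\|)\|h(x_k)\|+\frac1k,\qquad s_k=\frac{\sqrt{\varepsilon_k}}{1+\|\lambda_k\|}.
$$

Then $s_k$, $s_k\lambda_k$ and $h(x_k)/s_k$ all tend to zero. For $p\in T_xS$, Lemma A.1 gives

$$
v^\top p=\lim\lambda_k^\top J(x_k)p_k=\lim s_k\lambda_k^\top q_k=0 .
$$

The strata are locally closed and locally finite in number. Hence the points near which $Z$ coincides with one stratum form a relatively open dense subset of $Z$. At such a point $x$, take any $v\perp T_xZ$. Since the stratum is $C^2$, the point $x$ locally minimizes $x'\mapsto-v^\top x'+C\|x'-x\|^2$ on $Z$ for large $C$. Item 1, applied to this objective, gives $v\in\mathcal N(x)$.

For item 4, item 3 shows that each asymptotically stationary point is a critical point of $f$ on its stratum. The claim follows from (F3). ∎

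**Lemma A.2 (Gradient inequality uniform in the gain).** For each closed ball $K$ and each $\bar f\in\mathbb R$, there are $C,\varepsilon,a>0$ and $\theta\in(1/2,1)$ such that

$$
|f(x)-\bar f|^\theta\le C\Big(\|\nabla f(x)+J(x)^\top\lambda\|+s\|\lambda\|+s^a\Big)
$$

for all $x\in K$, $\lambda\in\mathbb R^m$ and $s\in(0,1]$ with $\|h(x)\|\le s$ and $|f(x)-\bar f|\le\varepsilon$.

*Proof.* View $f$ as a function on $X_K$. Apply (F3) to the finitely many strata $S\subseteq\{s=0\}$. This gives common constants $C_0$, $\varepsilon\le1$ and a rational $\theta\in(1/2,1)$ such that

$$
|f-\bar f|^\theta\le C_0\|\nabla_Sf\|\qquad\text{wherever }|f-\bar f|\le\varepsilon. \tag{18}
$$

On the set of triples $(x,\lambda,s)$ in the statement, define

$$
M=\|\nabla f+J^\top\lambda\|+s\|\lambda\|,\qquad \phi=\max\{0,\ |f-\bar f|^\theta-C_0M\}.
$$

The function $\phi$ is bounded and definable. By (F2), it suffices to show that $\phi\to0$ as $s\to0$.

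Suppose instead that $s_k\to0$ while $\phi_k$ stays bounded away from zero. Then $M_k$ is bounded. Along a subsequence, $M_k\to\bar M$ and $(x_k,h(x_k)/s_k,s_k)$ converges to a point $z$ in a stratum $S\subseteq\{s=0\}$.

For $(p,q,0)\in T_zS$, the vectors from Lemma A.1 satisfy

$$
\nabla f(x_k)^\top p_k=\big(\nabla f(x_k)+J(x_k)^\top\lambda_k\big)^\top p_k-s_k\lambda_k^\top q_k\le M_k\|(p_k,q_k)\| .
$$

Thus $\|\nabla_Sf(z)\|\le\bar M$. By (18), $\phi_k\to0$, a contradiction. ∎

The last lemma is a standard Lyapunov–Perron construction.

**Lemma A.3 (Solutions approaching an equilibrium).** Let $F$ be a $C^2$ vector field with $F(0)=0$. Let $R(t,z)$ be continuous, and suppose that near $z=0$ both its norm and its Lipschitz constant in $z$ are $O(e^{-\delta t})$ for some $\delta>0$. Then $\dot z=F(z)+R(t,z)$ has a solution, defined for large $t$, that converges to zero.

*Proof.* Let $A=DF(0)$. Choose $\delta'\in(0,\delta)$ so that no eigenvalue of $A$ has real part $-\delta'$. Let $P$ be the spectral projector for the eigenvalues with real part below $-\delta'$. The operator

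$$
(\mathcal Kg)(t)=\int_{t_0}^te^{A(t-\tau)}Pg(\tau)\,d\tau-\int_t^\infty e^{A(t-\tau)}(I-P)g(\tau)\,d\tau
$$

is a right inverse of $d/dt-A$. It is bounded in the norm $\sup_{t\ge t_0}e^{\delta't}\|g(t)\|$, uniformly in $t_0$.

On the unit ball of this norm, both the size and the Lipschitz constant of $z\mapsto F(z)-Az+R(\cdot,z)$ tend to zero as $t_0\to\infty$. For large $t_0$, its composition with $\mathcal K$ is therefore a contraction of that ball. The fixed point is the required solution. ∎
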